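# Model-based ROC (mROC) curve and calibration: a short proof by comparison at a single threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

**Background:** Sadatsafavi, Saha-Chaudhuri and Petkau showed that a risk prediction model is moderately calibrated exactly when it is calibrated in the mean and its ROC curve equals its model-based ROC (mROC) curve. Their proof assumes that predicted risks have a continuous, strictly increasing distribution function, and that true risks lie strictly between 0 and 1.

**Methods:** We compare the two curves at one risk threshold. Under mean calibration, the curve with fewer false positives at that threshold has more true positives there. Two nondecreasing curves related in this way cannot coincide.

**Results:** The proof consists of one identity and one chain of inequalities. It covers every distribution of predicted risks for which the curves are defined, including those with ties. The same inequalities bound the cumulative calibration error by the two statistics of the mROC test.

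**Conclusion:** The characterization follows from the law of total probability and the monotonicity of distribution functions, with no regularity conditions.

## Background

A risk prediction model is moderately calibrated if the event occurs with probability $p$ among individuals who are assigned risk $p$ (1). The Receiver Operating Characteristic (ROC) curve cannot reveal this property by itself, because it depends only on how individuals are ranked. Sadatsafavi et al (2) therefore compared it with the mROC curve, which is obtained by drawing the responses from the predicted risks. Their main theorem says that equality of the two curves, together with equality of the mean predicted and observed risks, is equivalent to moderate calibration.

The substantial direction is that these two equalities imply calibration. The original proof (Section 4 of the supplement to (2)) writes four distribution functions as integrals and matches a threshold on one curve with a threshold on the other. It then shows that the thresholds agree, changes variables, and identifies the integrands. The result is stated without regularity conditions, but the proof excludes ties, gaps in the range of predicted risks, and true risks of 0 or 1.

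The closest earlier work, and the shortest earlier route that we know of, is by Gneiting and Vogel (3). Their Theorem 1 says that the set of ROC operating points and the marginal distributions of a marker and a binary response determine the joint distribution. They use the law of total probability to obtain a bijection from that set onto the range of the marker's distribution function, and they reconstruct the joint distribution from its inverse. Earlier, Venkatraman and Begg (4) compared two ROC curves at thresholds that select equal fractions of the population. Related characterizations of calibration use Lorenz and concentration curves (5) or cumulative accuracy profiles (6). For those curves the horizontal coordinate does not depend on the responses, so there are no thresholds to match.

In this note we keep the total probability identity, which underlies (2) and (3), and replace the rest of the argument with a comparison of signs.

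## Notation and context

Let $\pi^*\in[0,1]$ be the predicted risk and $Y\in\{0,1\}$ the response of a random member of the validation population. Let $Y^*$ be a model-based response, that is, a binary variable with $P(Y^*=1\mid\pi^*)=\pi^*$. In particular, $E(Y^*)=E(\pi^*)$.

The model is *calibrated* if $P(Y=1\mid\pi^*)=\pi^*$ almost surely. As the responses are binary, this is the same as saying that $(\pi^*,Y)$ and $(\pi^*,Y^*)$ have the same distribution.

We assume only that $0<E(Y)<1$ and $0<E(\pi^*)<1$, without which the curves are undefined.

## The ROC and mROC curves

For $j=0,1$, define the cumulative distribution functions (CDFs)

$$F_j(x)=P(\pi^*\le x\mid Y=j),\qquad \bar F_j(x)=P(\pi^*\le x\mid Y^*=j).$$

As in (2), the two curves are the nondecreasing functions

$$ROC(t)=1-F_1\big(F_0^{-1}(1-t)\big),\qquad mROC(t)=1-\bar F_1\big(\bar F_0^{-1}(1-t)\big),\qquad 0\le t\le1.$$

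Here $F^{-1}(u)=\inf\{x\in\mathbb R:F(x)\ge u\}$ is the usual quantile function, and $F(-\infty)=0$.

Applying these definitions to the empirical distribution of a sample $(\pi_i^*,Y_i)$, $i=1,\dots,n$, gives the CDFs $F_{jn}$ and $\bar F_{jn}$ and the step functions $ROC_n$ and $mROC_n$ of (2).

## The connection between the two curves and model calibration

The result to be proved is

$$\text{the model is calibrated}\iff\begin{cases}E(\pi^*)=E(Y)&\text{(mean calibration), and}\\ ROC(t)=mROC(t)\ \text{for all }t&\text{(equality of the curves).}\end{cases}$$

Suppose that everyone whose predicted risk exceeds $x$ is flagged. The same people are flagged whether the responses are $Y$ or $Y^*$, and under mean calibration the prevalence is also the same. So if one kind of response gives a lower false positive probability, it gives a higher true positive probability. One operating point then lies strictly above and to the left of the other. Since neither curve decreases, the rectangle spanned by the two points separates the curves. Equal curves must therefore have the same operating point at every threshold, and this gives calibration. The complete proof is in ***Supplementary Material – Section 1***, which does not rely on the later sections.

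As a stylized example, let $\pi^*$ be $1/4$ or $3/4$ with equal probability, and let $Y$ be an independent fair coin. Mean calibration holds. At $x=1/4$, the false and true positive probabilities are $(1/2,1/2)$ for $Y$ and $(1/4,3/4)$ for $Y^*$. For $1/4<t<1/2$ it follows that $ROC(t)\le1/2<3/4\le mROC(t)$.

## Consequences for the mROC test

The test in (2) is based on the sample versions $A_n$ and $B_n$ of

$$A=|E(Y)-E(\pi^*)|,\qquad B=\int_0^1|ROC(t)-mROC(t)|\,dt.$$

The area of the separating rectangle is at most $B$. In ***Supplementary Material – Section 2*** we deduce, with $m=E(Y)$, that

$$\sup_x\big|E[(Y-\pi^*)\,I(\pi^*\le x)]\big|\le A+\sqrt{m(1-m)B}.$$

Because discrete distributions are allowed, this holds in every sample for which the curves are defined. The left side is then the maximum cumulative calibration error studied in (7,8).

Sadatsafavi et al also state that the two sample curves have a common limit under calibration. ***Supplementary Material – Section 3*** proves this at every point in their continuous setting, and at every interior point other than a jump in general.

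## Discussion

Compared with the original argument (2), the proof needs no integral representations, second threshold, change of variables, or regularity conditions. Compared with the route through Gneiting and Vogel (3), it needs no bijection or reconstruction formula. It also avoids the passage from equality of ROC *functions*, which is the hypothesis in (2), to equality of *sets of operating points*, which is the hypothesis in (3).

That passage is immediate when all four CDFs are continuous and strictly increasing. The route through (3) is then also short, and our saving is modest. In general, however, the function does not determine the set. A constant prediction has $ROC(t)=0$ for all $t<1$. So does a prediction that assigns $1/4$ to every case and $3/4$ to every control, but only the latter has the operating point $(1,0)$. The unrestricted theorem would thus need a further argument along that route, whereas the sign comparison applies unchanged.

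The devices used here are familiar. Besides the total probability identity, placing a rectangle between two monotone graphs is the classical way to bound the Lévy distance by the square root of the $L^1$ distance. Our contribution is the observation that these two devices prove the whole characterization.

# Supplementary Material

## Section 1: Proof of the characterization of moderate calibration

**Theorem:** The model is calibrated if and only if $E(\pi^*)=E(Y)$ and $ROC(t)=mROC(t)$ for all $t$. Equality for almost all $t$ is enough.

**Proof:** If the model is calibrated, then $(\pi^*,Y)$ and $(\pi^*,Y^*)$ have the same distribution, so the means and the curves agree.

Conversely, let $m$ be the common mean and fix $x$. By the law of total probability,

$$mF_1(x)+(1-m)F_0(x)=P(\pi^*\le x)=m\bar F_1(x)+(1-m)\bar F_0(x).\tag{S1}$$

Suppose that $F_0(x)>\bar F_0(x)$. Then $F_1(x)<\bar F_1(x)$ by (S1). Every $t$ with $\bar F_0(x)<1-t<F_0(x)$ satisfies $F_0^{-1}(1-t)\le x\le\bar F_0^{-1}(1-t)$, and hence

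$$ROC(t)\ \ge\ 1-F_1(x)\ >\ 1-\bar F_1(x)\ \ge\ mROC(t).\tag{S2}$$

The curves thus differ on an interval, a contradiction. Exchanging the barred and unbarred CDFs rules out $F_0(x)<\bar F_0(x)$. So $F_0=\bar F_0$, and $F_1=\bar F_1$ by (S1). As $P(Y=1)=P(Y^*=1)$, the pairs $(\pi^*,Y)$ and $(\pi^*,Y^*)$ have the same distribution. ∎

**Remark:** The theorem also holds if the curves are defined as in (3), as sets of operating points with or without linear interpolation. If the two sets are equal, then $(1-F_0(x),1-F_1(x))$ and $(1-\bar F_0(x),1-\bar F_1(x))$ lie on one nondecreasing curve. Their two coordinate differences cannot have opposite signs, so by (S1) both are zero.

## Section 2: Proof of the bound on the cumulative calibration error

**Lemma:** Let $m=E(Y)$ and $\Delta(x)=E[(Y-\pi^*)\,I(\pi^*\le x)]$. Then $|\Delta(x)|\le A+\sqrt{m(1-m)B}$ for every $x$.

**Proof:** Put $\bar m=E(\pi^*)$ and omit the argument $x$. We have

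$$\Delta=mF_1-\bar m\bar F_1=(1-\bar m)\bar F_0-(1-m)F_0,$$

and therefore

$$m(F_1-\bar F_1)=\Delta+(\bar m-m)\bar F_1,\qquad (1-m)(\bar F_0-F_0)=\Delta+(\bar m-m)\bar F_0.$$

We may assume that $|\Delta|>A=|\bar m-m|$. Both right sides then have the sign of $\Delta$ and absolute value at least $|\Delta|-A$. In particular, $F_1-\bar F_1$ and $F_0-\bar F_0$ have opposite signs, which is all that (S2) or its mirror image requires. The curves thus differ by at least $|F_1-\bar F_1|$ on an interval of length $|F_0-\bar F_0|$, so

$$B\ \ge\ |F_1-\bar F_1|\,|F_0-\bar F_0|\ \ge\ \frac{(|\Delta|-A)^2}{m(1-m)}.\qquad∎$$

## Section 3: Proof of the convergence of the sample curves

**Lemma:** Let the observations be independent copies of $(\pi^*,Y)$.

(a) $ROC_n(t)\to ROC(t)$ almost surely at each continuity point $t\in(0,1)$ of $ROC$, and likewise for $mROC_n$ and $mROC$. Also $B_n\to B$ almost surely. Under calibration the two limiting curves are equal, so $B_n\to0$.

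(b) If the model is calibrated and the CDF of $\pi^*$ has no jumps and is strictly increasing on $[0,1]$, then both sample curves converge almost surely to $ROC(t)$ at every $t\in[0,1]$.

**Proof:** (a) Take $0<\delta<\min(t,1-t)$, and put $a=F_0^{-1}(1-t-\delta)$ and $b=F_0^{-1}(1-t+\delta)$. Then $F_0(a-)<1-t<F_0(b)$.

At a fixed point, each of the four sample CDFs, and its left limit, is a ratio of averages of bounded, independent, identically distributed variables. By the strong law of large numbers it converges almost surely to its population counterpart. Thus $F_{0n}(a-)<1-t<F_{0n}(b)$ for all large $n$. This gives $a\le F_{0n}^{-1}(1-t)\le b$, and so

$$1-F_{1n}(b)\le ROC_n(t)\le1-F_{1n}(a).$$

The outer terms tend to $ROC(t-\delta)$ and $ROC(t+\delta)$. Letting $\delta\downarrow0$ along a sequence proves the claim for $ROC_n$. The same argument with bars proves it for $mROC_n$.

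Monotone functions have at most countably many jumps. By Fubini's theorem, with probability one both sample curves converge for almost all $t$, and bounded convergence gives $B_n\to B$.

(b) Let $G$ be the CDF of $\pi^*$. Under calibration, $dF_1(z)=z\,dG(z)/m$ and $dF_0(z)=(1-z)\,dG(z)/(1-m)$, so both CDFs are continuous and strictly increasing on $[0,1]$. Hence $ROC=mROC$ is continuous with $ROC(0)=0$, and (a) covers $0<t<1$. At $t=1$ all the curves equal 1. At $t=0$ we have $0\le ROC_n(0)\le ROC_n(\delta)\to ROC(\delta)$, which tends to 0 with $\delta$. The same holds for $mROC_n(0)$. ∎

**Remark:** Jumps have to be excluded in (a). Take a calibrated model with $\pi^*$ equal to $1/4$ or $3/4$ with equal probability, so that $F_0(1/4)=3/4$. Then $ROC_n(1/4)=0$ if $F_{0n}(1/4)<3/4$. Otherwise $ROC_n(1/4)=1-F_{1n}(1/4)$, which tends to $3/4$. By the central limit theorem, each case has limiting probability $1/2$.
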